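# Best constants of strong uniform consistency for regression estimators with accurate integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a $p$-variate regression with bounded responses, whose partial derivatives of an integer order $r$ obey a given bound. A derivative of order $|k|<r$ is estimated on an interior hyper-rectangle. We determine, up to its boundary, the set of pairs of almost sure constants that can be achieved for the uniform error and for the error of an integral. The second error can be negligible only if the uniform constant is at least the value $B$ of a variational problem, which replaces the Korostelev–Donoho constant $A$. We show that $B=A$ when $r-|k|$ is odd, and that $B>A$ in several even cases, including those of the univariate local linear and local quadratic fits. For $r=2$ and $k=0$, the ratio $B/A$ tends to $2$ as $p\to\infty$. As a consequence of the lower bound, an estimator whose derivative has a constant below $B$ converges, under some fixed distribution, no faster than that derivative.

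*Key words:* nonparametric regression, derivative estimation, local polynomial fitting, strong uniform consistency, exact constant, lower bound, plug-in property, optimal recovery.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a vector $(X,Y)$ with law $P$ on $\mathbb R^p\times\mathbb R$. Write $f$ for the density of $X$, and set $m(x)=\mathbb E[Y|X=x]$. Fix nondegenerate compact hyper-rectangles $I$ and $J$, with $I$ in the interior of $J$. The supremum norm on a set $S$ is denoted by $\|\cdot\|_S$. We keep the distributional hypotheses of Blondin [5]:

(F.1) $(X,Y)$ has a density which is continuous on $J\times\mathbb R$;

(F.2) the restriction of $f$ to $J$ is continuous and positive;

(F.3) $Y\mathbb 1_{\{X\in J\}}$ is bounded.

To compare constants, we fix an integer $r\ge1$ and numbers $L,v>0$, and we add:

(M.1) $m$ belongs to the class $\mathcal H$ of functions on $J$ whose derivatives of order $r-1$ are Lipschitz, with $|D^jm|\le L$ almost everywhere for each multi-index $j$ of order $|j|=r$;

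(M.2) $\operatorname{Var}[Y|X=x]\le vf(x)$ on $J$.

Let $\mathcal P$ be the set of laws satisfying (F.1–3) and (M.1–2). We estimate $D^km$ for a fixed multi-index $k$ with $0\le|k|<r$. The relevant bandwidth and rate are

$$h_n=\Big\{\frac{2pv\log n}{(2r+p)L^2n}\Big\}^{1/(2r+p)},\qquad \rho_n=Lh_n^{\,r-|k|},$$

so that

$$L^2nh_n^{2r+p}\sim2v\log(h_n^{-p}).\tag{1.1}$$

Building on Einmahl and Mason [11], Blondin [5] found exact almost sure constants for two ways of estimating a derivative. The first differentiates an estimator of $m$ (Theorem 2.1 there). The second reads off a coefficient of a local polynomial fit (Theorem 3.2 there). We ask how far the constants for the total error can be lowered when all estimators are allowed, and whether the first way can be made as good as the second.

If $\hat m_n$ converges faster than $\rho_n$, then, by partial integration, so do the integrals of $D^k\hat m_n$ against smooth compactly supported weights. We are thus led to study the uniform error and the integrated error together. Write $\operatorname{osc}u=\sup u-\inf u$, and define

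$$A=\sup\Big\{D^kg(0):\ g\in C_c^\infty(\mathbb R^p),\ \|g\|_2\le1,\ \max_{|j|=r}\|D^jg\|_\infty\le1\Big\},$$

$$B=\sup\Big\{D^kg(0):\ g\in C_c^\infty(\mathbb R^p),\ \|g\|_2\le1,\ \max_{|j|=r}\operatorname{osc}D^jg\le2\Big\}.$$

**Remark 1.1** 1) The rate $\rho_n$ is that of Stone [16]. The constant $A$ is the minimax constant for the uniform error alone, due in dimension one to Korostelev [14] and Donoho [9]. See Bertin [2], [3] and Gaïffas [12] for several variables and random designs.

2) Bickel and Ritov [4] asked when a rate-optimal estimator can also have efficient integrals. Their constructions, and those of Giné and Nickl [13] for the uniform norm, show that this need not cost anything in rate. For quadratic loss on Sobolev classes, Efromovich [10] showed that one estimator can attain the exact constants for a function and its derivatives. We know of no earlier determination of the cost of accurate integrals in the uniform constant.

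3) The bias–variance inequalities of Derumigny and Schmidt-Hieber [8] concern expectations of estimators. The integrated error studied here is that of the realized curve. The constant $B$ is a supremum of between-class moduli, in the sense of Cai and Low [7], between the smoothness class and a single polynomial.

Our purpose is to show that $B$ is the exact uniform constant for estimators with accurate integrals. The general results are stated in Section 2. In Section 3 we compare $A$ and $B$ with each other and with the constants of local polynomial fits. The proofs are in Section 4.

The idea of the lower bound is as follows. When $m$ is close to a polynomial of degree $r$, the class $\mathcal H$ may leave more room for hidden bumps of one sign than of the other. An estimator with a small uniform error must guard against the larger bumps at almost every location. Its error then has the same sign on most of $I$.

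## 2. Attainable constants for estimators of the regression derivatives

An estimator $T_n$ is a measurable function of the first $n$ observations with values in $C(I)$. It may depend on $r,L,v$. Fix a bounded probability density $\varphi$ on $I$. We call a pair $(a,b)\in[0,\infty)^2$ *attainable* if some sequence $T_n$ satisfies, almost surely under every $P\in\mathcal P$,

$$\limsup_{n\to\infty}\rho_n^{-1}\|T_n-D^km\|_I\le a,\tag{2.1}$$

$$\limsup_{n\to\infty}\rho_n^{-1}\Big|\int_I\varphi\,(T_n-D^km)\Big|\le b.\tag{2.2}$$

**Theorem 2.1** *Let $a,b\ge0$.*

*(i) Suppose that $a<A$ or $a+b<B$. For every sequence of estimators there is a law $P\in\mathcal P$ such that*

$$\liminf_{n\to\infty}P\Big\{\|T_n-D^km\|_I\le a\rho_n,\ \Big|\int_I\varphi\,(T_n-D^km)\Big|\le b\rho_n\Big\}=0.\tag{2.3}$$

*Moreover, $(a,b)$ is not attainable.*

*(ii) If $a>A$ and $a+b>B$, then $(a,b)$ is attained by estimators which do not depend on $\varphi$.*

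Between $B$ and $A$, each gain in the uniform constant is therefore paid for by an equal integrated error. We make no claim about the boundary of the attainable set.

**Remark 2.1** 1) The law in (2.3) does not depend on $n$. The bound thus applies to statements for a fixed distribution, such as those of [5]. In general a minimax bound does not imply this; see Brown, Low and Zhao [6], and Antos, Györfi and Kohler [1] for individual lower bounds under quadratic loss.

2) Let $a>B$ and $b=0$. By adding a random constant to $T_n$, we can make $\int\varphi T_n$ equal to any prescribed estimator of $\int\varphi D^km$ whose error is almost surely $o(\rho_n)$. This leaves (2.1) unchanged. When $a<B$, (2.1) rules out root-$n$ consistency of $\int\varphi T_n$ on $\mathcal P$.

For derivatives of estimators, the constant $B$ marks a jump in the rate.

**Theorem 2.2** *Let $|k|\ge1$. Consider estimators $\hat m_n$ with values in $C^{|k|}(I)$ such that $T_n=D^k\hat m_n$ satisfies (2.1) almost surely under every $P\in\mathcal P$.*

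*(i) If $a<B$, then for each such sequence there is a law $P\in\mathcal P$ under which*

$$\limsup_{n\to\infty}\rho_n^{-1}\int_I|\hat m_n-m|\ge c\,(B-a)\quad\text{almost surely},$$

*where $c>0$ depends only on $I$ and $k$.*

*(ii) Let $p=1$. If $a>B$, there is such a sequence with $\|\hat m_n-m\|_I=O(h_n^r)$ almost surely under every $P\in\mathcal P$. If $a>A$, there is one with $O(\rho_n)$ in place of $O(h_n^r)$.*

In dimension one, the best rate for $m$ is thus $h_n^{r}$ when $a>B$, and only $h_n^{r-k}$ when $A<a<B$.

## 3. Comparison with local polynomial kernel estimators

Set $\alpha=(2|k|+p)/(2r+p)$, so that $\alpha<1$.

**Theorem 3.1** *We always have $A\le B\le2^\alpha A$, and $B=A$ when $r-|k|$ is odd. The inequality $B>A$ holds in the following cases.*

*(a) $r=2$, $k=0$, and either $p\le3$ or $p$ is sufficiently large. For $p=1$, $A<0.849$ and $B>0.882$. As $p\to\infty$,*

$$A\sim\frac{p}{4\pi e},\qquad B\sim\frac{p}{2\pi e}.$$

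*(b) $p=1$, $r=3$, $k=1$. Here $A<0.757$ and $B>0.795$.*

*(c) $p=1$ and $k=r-s$, where $s\ge2$ is a fixed even integer and $r$ is sufficiently large.*

We have not decided whether $B>A$ whenever $r-|k|$ is even.

A factor $B/A$ in the error corresponds to a factor $(B/A)^{(2r+p)/(r-|k|)}$ in the sample size. For $r=2$, $k=0$ and large $p$, asking for one accurate integral nearly doubles the best uniform error, and multiplies the required sample size by $2^{p/2+o(p)}$. Here $n\to\infty$ before $p\to\infty$.

We now return to the univariate estimators of [5]. Take Epanechnikov weights, add the maximal bias to the limits in Theorems 3.1 and 3.2 of [5], and optimize the bandwidth. The resulting constant in (2.1), computed in Section 4, is $0.8483\ldots$ for the local linear estimator of $m$ when $r=2$. It is $0.7942\ldots$ for the local quadratic estimator of $m'$ when $r=3$. Both are below $B$.

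**Corollary 3.1** *Let $p=1$, $r=3$, $k=1$. Suppose that continuously differentiable estimators satisfy $\int_I|\hat m_n-m|=o((\log n/n)^{2/7})$ almost surely under every $P\in\mathcal P$. Then $\hat m_n'$ cannot satisfy (2.1) on $\mathcal P$ with $a=0.795$. In particular, it cannot match the local quadratic estimator.*

The optimal uniform rate for $m$ is here $(\log n/n)^{3/7}$. The corollary therefore covers all rate-optimal estimators, linear or not, and many slower ones.

## 4. Proofs

We write $h=h_n$. The multi-index $j$ has order $r$ unless stated otherwise.

**Proof of Theorem 2.1(i).** It suffices to prove (2.3), since non-attainability follows by increasing $a$ and $b$ slightly. We use a prior made of independent bumps, a device going back to Korostelev [14].

*Step 1: the bumps.* Suppose that $a+b<B$. Take a function admissible for $B$ whose value exceeds $a+b$, and let $-t_j$ be the midpoint of the range of its derivative $D^j$. Multiply the function and the $t_j$ by $1-\kappa$, with $\kappa>0$ small. We obtain $g$ such that

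$$\|g\|_2\le1-\kappa,\qquad\|t_j+D^jg\|_\infty\le1-\kappa,\tag{4.1}$$

and a number $\gamma$ with $D^kg(0)>\gamma>a+b$. Fix $0<\varepsilon<\min(1,|I|)$ so small that

$$2\varepsilon\gamma\|\varphi\|_\infty(1+|I|)<\gamma-a-b.\tag{4.2}$$

For $\ell$ large, there is a finite set $\mathcal G$ of translates of $g$, all supported in $(0,\ell)^p$, such that $\max_{g\in\mathcal G}D^kg\ge\gamma$ on a proportion at least $1-\varepsilon$ of this cube.

If instead $a<A$, take $t_j=0$ and a function $g$ satisfying (4.1) and $D^kg(0)>a$. Let $\mathcal G$ consist of one translate supported in some cube $(0,\ell)^p$, and its negative. Take any $0<\varepsilon<\min(1,|I|)$.

*Step 2: a submodel.* Put $m_0(x)=L\sum_jt_jx^j/j!$, which lies in $\mathcal H$ by (4.1). The class $\mathcal H$ is complete for the metric

$$d(m,m')=\max_{|i|<r}\|D^i(m-m')\|_J+\sum_j\int_J|D^j(m-m')|.$$

Let $\mathcal H_0$ be the closure of its smooth elements, and set $O=\{m\in\mathcal H_0:d(m,m_0)<\delta\}$.

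Choose a continuous symmetric density $\nu$, supported in $[-c_0,c_0]$, with variance $\sigma_0^2=v/|J|$. Take $\delta<\min(\kappa\sigma_0^2/c_0,\ \varepsilon\kappa L)$. For $m\in\mathcal H$ with $\|m-m_0\|_J<\delta$, define $P_m$ as follows. The variable $X$ is uniform on $J$. Given $X=x$, the variable $\xi=Y-m_0(x)$ has density

$$\nu(\xi)\{1+(m-m_0)(x)\,\xi/\sigma_0^2\}.$$

The conditional mean of $Y$ is $m(x)$, and its conditional variance is $\sigma_0^2-(m-m_0)^2(x)$. Hence $P_m\in\mathcal P$.

*Step 3: a category argument.* Let $E_n(m)$ be the event in (2.3). Suppose that (2.3) fails for all $P_m$, $m\in O$. Then $O$ is the union of the sets

$$O_l=\{m\in O:\ P_m(E_n(m))\ge1/l\text{ for all }n\ge l\},\qquad l\ge1.$$

These sets are closed in $O$. Indeed, if $m_i\to m$, then $P_{m_i}\to P_m$ in total variation and $\limsup_iE_n(m_i)\subset E_n(m)$. By Baire's theorem, some $O_l$ contains a ball of $\mathcal H_0$ centered at a smooth function $m_1$.

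*Step 4: the prior.* Let $\Gamma$ be the open set of interior points of $I$ at which $|D^jm_1-Lt_j|<\kappa L$ for all $j$. By Markov's inequality, $|I\setminus\Gamma|\le\varepsilon$. Consider the $N$ cubes $Q=x_Q+[0,\ell h]^p$ of a regular grid which lie in $\Gamma$. Their total volume tends to $|\Gamma|$, so $N\asymp h^{-p}$.

Draw independent variables $\omega_Q$, equal to $0$ with probability $1-\pi_n$ and otherwise uniform on $\mathcal G$, where $\pi_n=1/\log n$. Set

$$m_\omega(x)=m_1(x)+Lh^r\sum_Q\omega_Q\big((x-x_Q)/h\big).$$

By (4.1), $m_\omega$ is a smooth element of $\mathcal H$, and $P_{m_\omega}$ is defined for all $\omega$ when $n$ is large. Moreover, $d(m_\omega,m_1)\to0$ in probability. Under the joint law $\mathbb P$ of $\omega$ and the sample, Step 3 gives

$$\liminf_n\mathbb P(E_n(m_\omega))\ge1/l.\tag{4.3}$$

*Step 5: the posterior.* Let $\Lambda_Q(g)$ be the likelihood ratio of $\omega_Q=g$ to $\omega_Q=0$. It equals $\prod_{i\le n}(1+\Delta(X_i)S_i)$, where

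$$\Delta(x)=Lh^rg\big((x-x_Q)/h\big),\qquad S_i=\frac{\xi_i}{\sigma_0^2+(m_1-m_0)(X_i)\,\xi_i}.$$

Given $\omega_Q=0$ and $X_i=x\in Q$, the variable $S_i$ is bounded and centered. Its variance lies between $(\sigma_0^2+\delta c_0)^{-1}$ and $(\sigma_0^2-\delta c_0)^{-1}$. By (1.1),

$$n\,\mathbb E\Delta^2(X)\sim2\sigma_0^2\|g\|_2^2\log(h^{-p}).$$

We expand $\log(1+z)=z-z^2/2+O(|z|^3)$. Given $\omega_Q=0$, the variance of $\log\Lambda_Q(g)$ is $O(\log n)$. The mean of $-\log\Lambda_Q(g)/\log(h^{-p})$ eventually stays in a compact subset of $(0,1-\kappa)$, by (4.1) and the choice of $\delta$.

Call $Q$ *ambiguous* if

$$h^{p(1-\kappa)}\le\Lambda_Q(g)\le1\quad\text{for all }g\in\mathcal G.$$

By Chebyshev's inequality, the probability that $Q$ is ambiguous and $\omega_Q=0$ tends to one, uniformly in $Q$. By Markov's inequality, with probability tending to one, at least $(1-\varepsilon/2)N$ cubes have both properties.

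Call $Q$ *safe* if, for every $g\in\mathcal G\cup\{0\}$,

$$\big\|T_n-D^km_1-\rho_n(D^kg)((\cdot-x_Q)/h)\big\|_Q\le a\rho_n.\tag{4.4}$$

Both notions depend only on the sample. Given the sample, the $\omega_Q$ are independent. On an ambiguous cube, each possible value has posterior probability at least $\pi_nh^{p(1-\kappa)}/|\mathcal G|$.

The event $E_n(m_\omega)$ requires (4.4) with $g=\omega_Q$ on every cube. If more than $\varepsilon N/2$ cubes are ambiguous and unsafe, its posterior probability is therefore at most

$$\exp\{-\varepsilon N\pi_nh^{p(1-\kappa)}/(2|\mathcal G|)\}\longrightarrow0.$$

Consequently, outside an event of probability $o(1)$, $E_n(m_\omega)$ implies that at least $(1-\varepsilon)N$ cubes are safe and have $\omega_Q=0$.

*Step 6: conclusion.* In the case $a<A$ no cube is safe, because (4.4) cannot hold for both $g$ and $-g$. This contradicts (4.3).

In the case $a+b<B$, consider a safe cube with $\omega_Q=0$. By (4.4), we have $T_n-D^km_\omega\ge(\gamma-a)\rho_n$ on a proportion at least $1-\varepsilon$ of it. This inequality thus holds on $I$ outside a set of measure at most $\varepsilon+2\varepsilon|I|+o(1)$. On the exceptional set, $E_n(m_\omega)$ gives $T_n-D^km_\omega\ge-a\rho_n$. By (4.2), for large $n$,

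$$\int_I\varphi\,(T_n-D^km_\omega)>b\rho_n,$$

which is incompatible with $E_n(m_\omega)$. Hence $\mathbb P(E_n(m_\omega))\to0$, again contradicting (4.3). $\square$

For the upper bounds, a *kernel with bias bound $\beta$* is a function $K\in L^2$, supported in a cube $Q$ centered at $0$, such that

$$\Big|\int Kg-D^kg(0)\Big|\le\beta\max_j\|D^jg\|_Q\quad\text{for all }g\in C^\infty(\mathbb R^p).$$

By mollification, this extends to functions with bounded weak derivatives of order $r$ on a neighborhood of $Q$, the norms being taken on that neighborhood. The *cost* of the kernel is $\|K\|_2+\beta$, and is clearly at least $A$. The kernel is *exact to degree $d$* if $\int Kq=D^kq(0)$ for all polynomials $q$ of degree at most $d$. The first assertion below is the duality of optimal recovery used by Donoho [9].

**Lemma 1** *The constants $A$ and $B$ are finite. For each $\varepsilon>0$, there is a kernel of cost at most $A+\varepsilon$, and there is a kernel of cost at most $B+\varepsilon$ which is exact to degree $r$. If $p=1$, the latter can be chosen exact to degree $r+k$.*

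**Proof.** For an integer $R\ge2$, define $A_R$ and $B_R$ like $A$ and $B$, with $g\in C^\infty(\mathbb R^p)$ and all constraints imposed only on $Q_R=[-R,R]^p$.

Let $g$ be admissible for $B_R$. On each unit lattice cube in $Q_R$, it is within a bounded $C^r$ distance of a polynomial of degree $r$. The $L^2$ constraint and the equivalence of norms on polynomials bound all derivatives of $g$ up to order $r$, independently of $R$. This proves finiteness.

Some shell $S=\{i\le|x|_\infty\le i+1\}$, $1\le i<R$, satisfies $\int_Sg^2\le1/(R-1)$. By the Arzelà–Ascoli theorem on unit cubes, the derivatives of order less than $r$ are $o(1)$ on $S$ as $R\to\infty$, uniformly in $g$. By the mean value theorem, each $D^jg$ then takes a value $o(1)$ in $S$.

Take a smooth cutoff $0\le\chi\le1$ which passes from $1$ to $0$ across $S$, with derivative bounds independent of $R$. Then $D^j(\chi g)=\chi D^jg+o(1)$ has oscillation at most $2+o(1)$. Hence $B_R\le B+o(1)$. The same argument gives $A_R\le A+o(1)$.

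Put $M(g)=\frac12\max_j\operatorname{osc}_{Q_R}D^jg$. We have

$$|D^kg(0)|\le B_R\max\{\|g\|_{L^2(Q_R)},M(g)\}.$$

Apply the Hahn–Banach theorem on the product of the two seminormed spaces, and then the Riesz theorem. We get $K\in L^2(Q_R)$ and $\beta\ge0$ with

$$\|K\|_2+\beta\le B_R,\qquad\Big|\int Kg-D^kg(0)\Big|\le\beta M(g).$$

This kernel has bias bound $\beta$ and is exact to degree $r$. For $A_R$, replace $M(g)$ by $\max_j\|D^jg\|_{Q_R}$.

Finally let $p=1$. For $r<i\le r+k$, choose $\chi_i\in C_c^\infty$ with $\int u^l\chi_i(u)\,du=\delta_{il}$ for $0\le l\le r+k$. Subtract from $K$ the functions

$$\Big(\int u^iK(u)\,du\Big)\lambda^{-1-i}\chi_i(\cdot/\lambda),\qquad r<i\le r+k.$$

The result is exact to degree $r+k$. Each term has $L^2$ norm $O(\lambda^{-i-1/2})$ and, by Taylor's formula, adds $O(\lambda^{r-i})$ to the bias bound. It remains to take $\lambda$ large. $\square$

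We construct estimators at the sample sizes $n_l=\lfloor e^{\sqrt l}\rfloor$ and keep them unchanged in between. Since $n_{l+1}/n_l\to1$, it suffices to take limits along $(n_l)$, and we do so in the upper bounds below. Every negative power of $n$ is summable along this sequence.

Fix a compact hyper-rectangle $I'$ in the interior of $J$, with $I$ in its own interior. Set

$$Z_n(G,x)=\frac1{nh^p}\sum_{i=1}^n\{Y_i-m(X_i)\}\,G\Big(\frac{X_i-x}h\Big).$$

The next lemma is an elementary version of the upper half of the laws in [5] and [11].

**Lemma 2** *Let $P\in\mathcal P$, and let $G$ be Lipschitz with compact support. Almost surely,*

$$\limsup_n\ \sup_{x\in I'}\frac{|Z_n(G,x)|}{Lh^rf(x)}\le\|G\|_2,$$

*and $(nh^p)^{-1}\sum_{i\le n}G((X_i-x)/h)\to f(x)\int G$ uniformly on $I'$.*

**Proof.** By (M.2), each summand has variance at most $vh^pf(x)^2(\|G\|_2^2+o(1))$. Let $\lambda>\|G\|_2$. By Bernstein's inequality and (1.1), there is $\zeta\in(0,1)$ such that

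$$P\{|Z_n(G,x)|>\lambda Lh^rf(x)\}\le2h^{p(1+2\zeta)}$$

for large $n$ and all $x\in I'$. A union bound over a grid of mesh $h^{1+\zeta}$ gives $O(h^{p\zeta})$.

If $|x-x'|=O(h^{1+\zeta})$, the summands of the increment are $O(h^\zeta)$ and have variance $O(h^{p+2\zeta})$. Bernstein's inequality bounds $P\{|Z_n(G,x)-Z_n(G,x')|>\varepsilon h^r\}$ by $2\exp(-ch^{-\zeta}\log n)$. This extends the control to a grid of mesh $h^{r+p+2}$. The Lipschitz constant of $Z_n(G,\cdot)$ is $O(h^{-p-1})$, which handles the remaining points. The Borel–Cantelli lemma gives the first claim.

The same argument shows that the average in the second claim is within $O(h^r)$ of its mean. That mean converges uniformly by (F.2). $\square$

**Proof of Theorem 2.1(ii).** Let $W$ be a smooth compactly supported probability density. For $\eta>0$, let $\tilde m_n$ be the local polynomial estimator of $m$ of total degree $r$, with weight $W$ and bandwidth $\eta h$. Set $\tilde m_n=0$ if its design matrix is singular somewhere on $I'$.

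Write $U(u)$ for the vector of monomials of degree at most $r$, starting with $1$, and put

$$V=e_1^T\Big(\int UU^TW\Big)^{-1}UW,\qquad V_\eta=\eta^{-p}V(\cdot/\eta).$$

Then $\int V_\eta q=q(0)$ for polynomials $q$ of degree at most $r$.

Decompose $Y_i$ into the Taylor polynomial of $m$ of degree $r-1$ at $x$, the remainder, and the noise. The fit reproduces the polynomial. The remainders, divided by $h^r$ and viewed as functions of $(X_i-x)/h$, are uniformly bounded and Lipschitz on compact sets. By the Arzelà–Ascoli theorem, the second claim of Lemma 2 therefore applies uniformly to their weighted averages, as well as to the design matrix. The noise averages are $O(h^r)$ by the first claim. Thus, almost surely and uniformly on $I'$,

$$\tilde m_n(x)=\int V_\eta(u)\,m(x+hu)\,du+\frac{Z_n(V_\eta,x)}{f(x)}+o(h^r).\tag{4.5}$$

The integral differs from $m(x)$ by at most $CL(\eta h)^r$, with $C$ independent of $\eta$.

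Take a kernel $K$ with bias bound $\beta$, and define

$$T_n(x)=h^{-|k|}\int K(u)\,\tilde m_n(x+hu)\,du.\tag{4.6}$$

Let $G=K*V_\eta$, a smooth function with compact support. By (4.5) and the uniform continuity of $1/f$, uniformly on $I$,

$$h^{|k|}T_n(x)=\int G(u)\,m(x+hu)\,du+\frac{Z_n(G,x)}{f(x)}+o(h^r).\tag{4.7}$$

Lemma 2 gives (2.1) with the constant $\beta+C\eta^r\|K\|_1+\|K*V_\eta\|_2$. As $\eta\to0$, this tends to the cost of $K$.

Suppose now that $K$ is exact to degree $r$. Then so is $G$. The function $F(y)=\int\varphi(x)m(x+y)\,dx$ is of class $C^r$ near $0$, because the convolution of an integrable function with a bounded one is continuous. Taylor's formula gives

$$\int G(u)F(hu)\,du=h^{|k|}D^kF(0)+o(h^r).$$

Further, $\int\varphi Z_n(G,\cdot)/f$ is an average of $n$ independent, centered, uniformly bounded variables. By Hoeffding's inequality it is almost surely $O(\sqrt{\log n/n})=o(h^r)$. Integrating (4.7) against $\varphi$ gives (2.2) with $b=0$.

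Choose $A'\in(A,a)$ and $B'\in(B,a+b)$. By Lemma 1 and the above, there are estimators $T_n^{(1)}$ and $T_n^{(2)}$ with uniform constants strictly below $A'$ and $B'$ respectively, the second having integrated error $o(\rho_n)$. Set

$$T_n^+=\min\{T_n^{(1)}+A'\rho_n,\ T_n^{(2)}+B'\rho_n\},\qquad T_n^-=\max\{T_n^{(1)}-A'\rho_n,\ T_n^{(2)}-B'\rho_n\}.$$

The interval $[T_n^+(x)-a\rho_n,\ T_n^-(x)+a\rho_n]$ is nonempty, because $T_n^+-T_n^-\le2A'\rho_n$. Let $T_n(x)$ be its point nearest to $T_n^{(2)}(x)$.

Almost surely, $T_n^-\le D^km\le T_n^+$ on $I$ for large $n$, which gives (2.1). Also $|T_n-T_n^{(2)}|\le(B'-a)_+\rho_n\le b\rho_n$, which gives (2.2). $\square$

**Proof of Theorem 2.2.** For (i), take $\varphi$ smooth and supported in the interior of $I$. Apply (2.3) to the pair $(a+(B-a)/3,\ (B-a)/2)$. Under the resulting law, the event in (2.3) almost surely fails infinitely often. Its first inequality holds eventually, so the second fails infinitely often. The claim follows from

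$$\Big|\int\varphi\,D^k(\hat m_n-m)\Big|\le\|D^k\varphi\|_\infty\int_I|\hat m_n-m|.$$

For (ii), let $a>B$. Take a kernel $K$ of cost below $a$ which is exact to degree $r+k$. Its moments of order below $k$ vanish, so $K=(-1)^k\tilde K^{(k)}$ with $\tilde K$ compactly supported. By partial integration, $\int u^l\tilde K(u)\,du=\delta_{l0}$ for $0\le l\le r$. Set

$$\hat m_n(x)=\int\tilde K(u)\,\tilde m_n(x+hu)\,du.$$

By (4.5), $\|\hat m_n-m\|_I=O(h^r)$. The derivative $\hat m_n^{(k)}$ is the estimator (4.6), which satisfies (2.1) for small $\eta$.

By interpolation, all derivatives of $\hat m_n-m$ up to order $k$ are $O(\rho_n)$ on $I$. Given any $a>A$, integrate $k$ times an estimator satisfying (2.1), taking the initial values at one point from the $\hat m_n$ just constructed. The resulting error is $O(\rho_n)$. $\square$

**Proof of Theorem 3.1.** Rescaling the argument and the values of $g$ gives

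$$|D^kg(0)|\le B\,\|g\|_2^{1-\alpha}\Big(\tfrac12\max_j\operatorname{osc}D^jg\Big)^{\alpha},\tag{4.8}$$

and the analogous inequality with $A$ and $\max_j\|D^jg\|_\infty$. By mollification, both hold for compactly supported functions with bounded weak derivatives of order $r$. By truncation, they hold for Schwartz functions.

A function admissible for $B$ satisfies $\|D^jg\|_\infty\le2$, so $A\le B\le2^\alpha A$. If $r-|k|$ is odd, then $\{g(x)+(-1)^{|k|}g(-x)\}/2$ is admissible for $A$ and has the same value. Hence $B=A$ in that case.

*(a)* Put

$$v_p=\int(1-|u|^2/2)_+^2\,du=\frac{2(2\pi)^{p/2}}{\Gamma(3+p/2)},\qquad\lambda_p=v_p^{-2/(p+4)}.$$

The function $g_*=(\lambda_p-|u|^2/2)_+$ has $L^2$ norm one. Let $K=g_*/\int g_*$ be the Epanechnikov kernel. Averaging over sign changes of the coordinates, one at a time, shows that $K$ has bias bound $\frac12\int|u|^2K=\lambda_p-\|K\|_2$. Its cost is $\lambda_p$, so $A\le\lambda_p$. We have $\lambda_1=0.8483\ldots$ and, by Stirling's formula, $\lambda_p\sim p/(4\pi e)$.

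Let $\psi(x)=1-3x^2/4$ for $|x|\le1/\sqrt3$, and $\psi(x)=(4/\sqrt3-|x|)_+^2/4$ otherwise. Then

$$0\le\psi\le1,\qquad\psi'^2\le\tfrac34,\qquad-\tfrac32\le\psi''\le\tfrac12,\qquad\int\psi^2=\frac{71}{30\sqrt3}<1.3665.$$

Applying (4.8) to $\prod_i\psi(x_i)$ gives $B\ge(1.3665^p)^{-2/(p+4)}$. This exceeds $0.882$ for $p=1$. It exceeds $\lambda_p$ for $p\le3$, because $v_1>1.50$, $v_2>2.09$ and $v_3>2.70$.

For large $p$, fix $\varepsilon\in(0,1)$. Mollify $(1-x)_+$ to obtain a smooth convex $\Psi$ with $\Psi(0)=1$, $-1\le\Psi'\le0$ and $\Psi=0$ on $[1+\varepsilon,\infty)$. Choose $\delta>0$ with $4\delta^2\|\Psi''\|_\infty\le\varepsilon$. Let $H(x)=x^2$ for $|x|\le\delta$, and $H(x)=2\delta|x|-\delta^2$ otherwise. For $g(x)=\Psi(\sum_iH(x_i))$ we have

$$\partial_i\partial_lg=\Psi''H'(x_i)H'(x_l)+\delta_{il}\Psi'H''(x_i).$$

The diagonal entries lie in $[-2,\varepsilon]$ and the others in $[-\varepsilon,\varepsilon]$. Also $g(0)=1$, and

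$$\|g\|_2^2\le\Big|\Big\{\sum_iH(x_i)\le1+\varepsilon\Big\}\Big|\le e^{p(1+\varepsilon)/2}\Big(\int_{\mathbb R} e^{-pH/2}\Big)^p.$$

Since $\int e^{-pH/2}\sim\sqrt{2\pi/p}$, (4.8) gives

$$\liminf_{p\to\infty}B/p\ge\{2\pi e^{1+\varepsilon}(1+\varepsilon/2)\}^{-1}.$$

Let $\varepsilon\to0$. Together with $B\le2A\le2\lambda_p$, this proves both equivalents.

*(b)* On $[-1,1]$, set $K_\mu(u)=\frac{15}4(u-u^3)+\mu\{(1-u^2)^4\}'''$. Partial integration gives

$$\int K_\mu g-g'(0)=\int_{-1}^1\Pi_\mu(|u|)\,g'''(u)\,du,\qquad\Pi_\mu(x)=\frac{(1-x)^4(x^2+4x+5)}{32}-\mu(1-x^2)^4.$$

Thus $K_\mu$ has bias bound $\beta_\mu=2\int_0^1|\Pi_\mu|$, and

$$\|K_\mu\|_2^2=\frac{15}7+\frac{256}7\mu+\frac{65536}{77}\mu^2.$$

The least cost among the rescaled kernels $c^{-2}K_\mu(\cdot/c)$ is

$$\min_{c>0}\{c^{-3/2}\|K_\mu\|_2+c^2\beta_\mu\}=\tfrac73\big(\tfrac34\|K_\mu\|_2\big)^{4/7}\beta_\mu^{3/7}.$$

The value $\mu=0$ corresponds to the local quadratic fit with Epanechnikov weights. There $\beta_0=1/14$ and the cost is $0.7942\ldots$. For $\mu=261/4096$, $\Pi_\mu$ changes sign on $(0,1)$ only at $1/3$. Integration gives $\beta_\mu<0.02666$ and $\|K_\mu\|_2^2<7.93$, whence $A<0.757$.

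Now put $w=\sqrt{305/2}$, and let $g$ be the odd function given for $x\ge0$ by

$$g(x)=(2-x)_+^3-(9-x)_+^3+(11-x)_+^3-\frac4w(w-x)_+^3.$$

Since $g(0+)=g''(0+)=0$, it is of class $C^2$. Its third derivative takes the values $0$, $24/w$ and $24/w-6$, so its oscillation is $6$. We have $g'(0)=12w-132>16.189$. The identity

$$\int_0^y(y-x)^3(z-x)^3\,dx=\frac{35y^4z^3-21y^5z^2+7y^6z-y^7}{140},\qquad y\le z,$$

gives $\|g\|_2^2<7329$. By (4.8), $B>16.189\cdot7329^{-2/7}\cdot3^{-3/7}>0.795$.

*(c)* Let $\Phi(x)=\sum_{l\ge1}l^{-s}\cos lx$, and define

$$A_*=\frac1\pi\int_{-\pi}^\pi\Phi(x)\operatorname{sign}(\cos x)\,dx=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^{s+1}},\qquad B_*=\frac1\pi\int_{-\pi}^\pi|\Phi|.$$

Since $\Phi$ is continuous and $\Phi(\pi/2)\ne0$, we have $A_*<B_*$. We show that $\limsup A\le A_*$ and $\liminf B\ge B_*$ as $r\to\infty$.

We use the Bohr–Favard inequality: a bounded function $u$ whose spectrum avoids $(-1,1)$, and which satisfies $|u^{(s)}|\le1$, obeys $|u|\le A_*$. See Hörmander [15], who also treats asymmetric bounds on $u^{(s)}$.

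Let $g_r$ be admissible for $A$, and put $u_r=g_r^{(r-s)}$, so that $|u_r^{(s)}|\le1$. For a Schwartz function $\chi$ with spectrum in $(-1,1)$,

$$\|u_r*\chi\|_\infty\le\|\chi^{(r-s)}\|_2\longrightarrow0.$$

If the Fourier transform of $\chi$ equals one near $0$, Taylor's formula bounds $u_r-u_r*\chi$ uniformly. Hence the $u_r$ are uniformly bounded and, by interpolation, equicontinuous. Every locally uniform limit satisfies the hypotheses of the Bohr–Favard inequality. This gives $\limsup A\le A_*$.

Next let $\tau$ be an even trigonometric polynomial with mean zero and oscillation at most $2$. Take a Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$ and spectrum in $[-1,1]$. By division in the Fourier domain, define a Schwartz function $g$ through

$$g^{(r)}(x)=\chi(\varepsilon x)\,\tau((1+2\varepsilon)x).$$

Its spectrum avoids $(-1-\varepsilon,1+\varepsilon)$, so $\|g\|_2\le(1+\varepsilon)^{-r}\|g^{(r)}\|_2\le1$ for large $r$. Also $\operatorname{osc}g^{(r)}\le2$.

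The number $|g^{(r-s)}(0)|$ does not depend on $r$, and tends to $\pi^{-1}|\int_{-\pi}^\pi\Phi\tau|$ as $\varepsilon\to0$. Taking for $\tau$ the centered Fejér means of $\operatorname{sign}\Phi$ gives $\liminf B\ge B_*$. $\square$

Corollary 3.1 follows from Theorem 2.2(i) and Theorem 3.1(b).
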